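\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Kernel-Independent Step Sizes for the Modified Bregman Golden Ratio Algorithm on Monotone Problems with an Interior Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modified Bregman Golden Ratio Algorithm of Kumar and Vetrivel controls its step size by a local Lipschitz test with a constant $\eta_0<\phi/2\approx0.809$, where $\phi$ is the golden ratio. We determine how far this constant can be raised. Consider finite-dimensional mixed variational inequalities with a monotone Lipschitz cost operator, a strongly convex Legendre kernel, and a solution in the interior of the kernel's domain. The algorithm converges for all such problems and kernels if and only if $\eta_0\le\sqrt5/2\approx1.118$. For every larger constant, we construct a smooth, strongly monotone problem in $\mathbb{R}^3$ and a smooth kernel for which an open set of initial points is attracted to a cycle. If $\phi$ is replaced by an averaging parameter $c>1$, the exact condition becomes $c\le2$ and $\eta_0\le c(3-c)/2$. The same threshold governs constant step sizes. Throughout this range, the convergence is R-linear under relative strong monotonicity. Sharpness refers to the class of all kernels, not to a prescribed kernel.
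\end{abstract}

\section{Introduction}
Let $\Hs$ be a finite-dimensional real Hilbert space. Given a cost operator $A:\Hs\to\Hs$ and a convex function $g:\Hs\to(-\infty,+\infty]$, the mixed variational inequality problem (MVIP) asks for $w^*\in\Hs$ with
\begin{equation}\label{vi}
\ip{A(w^*)}{w-w^*}+g(w)-g(w^*)\ge0\quad\forall w\in\Hs .
\end{equation}
We write $S$ for its solution set. Composite convex minimization and convex-concave games are both of this form with $A$ monotone.

For monotone and $L$-Lipschitz $A$, the Golden Ratio Algorithm of Malitsky \cite{Mal} solves \eqref{vi} with one evaluation of $A$ and one proximal step per iteration. Its step size satisfies $\lambda L\le\phi/2$, where $\phi=(1+\sqrt5)/2$. Tam and Uteda \cite{TU} replaced the Euclidean distance by the Bregman distance $B_h$ of an $\alpha$-strongly convex kernel $h$. Their method is the case $c=\phi$ of the following scheme, and their step size condition is $\lambda L/\alpha\le\phi/2$.

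\begin{algorithm}[H]
\caption{B-GRAAL with averaging parameter $c$}\label{alg1}
\begin{algorithmic}
\Statex \textbf{Input}: $c>1$, $\bar w_0,w_1\in\inte\dom h$ and a constant step size $\lambda_k\equiv\lambda>0$.
\Statex \textbf{for} $k=1,2,\ldots$ compute
\begin{align}
\bar w_k&=(\nabla h)^{-1}\left(\frac{(c-1)\nabla h(w_k)+\nabla h(\bar w_{k-1})}{c}\right),\label{avg}\\
w_{k+1}&=\argmin_{w\in\Hs}\Big\{\ip{A(w_k)}{w}+g(w)+\frac1{\lambda_k}B_h(w,\bar w_k)\Big\}.\label{step}
\end{align}
\end{algorithmic}
\end{algorithm}

Kumar and Vetrivel \cite{KV} removed the need to know $L$ by combining B-GRAAL with the eventually increasing step sizes of Hoai \cite{Hoai}. Their method, recalled as Algorithm \ref{alg2} below, lets the step size grow unless a local estimate of $\lambda L/\alpha$ exceeds a constant $\eta_0$. They require $\eta_0<\phi/2$, and they run their experiments with $\eta_0=0.80$, just below this bound.

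More is known for the Euclidean kernel. For $c=2$ and $\lambda L<1$, Alacaoglu, B\"ohm and Malitsky \cite{ABM} proved convergence when $g$ is an indicator function, and Chang, Li and Yang \cite{CLY} treated general $g$. Soe, Tam and Vetrivel \cite{STV} recently showed that the exact range of the averaging parameter is $1<c<3$. For $c\le2$, their step size condition is
\begin{equation}\label{stv}
\lambda L<\frac{c(2+2c-c^2)}{2(c+1)},
\end{equation}
whose right-hand side is again $\phi/2$ at $c=\phi$. None of these works identifies the largest admissible step size. For the related forward-reflected-backward method on monotone inclusions, Shehu \cite{She} settled the corresponding question with a linear example.

In this article, we find the exact parameter range of Algorithms \ref{alg1} and \ref{alg2}. We consider all strongly convex Legendre kernels $h$ and all monotone Lipschitz problems with a solution in $\inte\dom h$. Theorem \ref{main} states that Algorithm \ref{alg2} converges on this whole class if and only if
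\begin{equation}\label{range}
1<c\le2\qquad\text{and}\qquad\eta_0\le\eta^*:=\frac{c(3-c)}2 .
\end{equation}
The same holds for Algorithm \ref{alg1} with $\lambda L/\alpha$ in place of $\eta_0$. At $c=\phi$ we have $\eta^*=\sqrt5/2$. On this class, the constant of \cite{KV,TU} can therefore be raised by about $38\%$, and no further. The sufficiency part improves on the Euclidean results above, since $\eta^*$ exceeds the bound in \eqref{stv} by $c/(2c+2)$. The necessity part shows, in particular, that the Euclidean range $2<c<3$ does not carry over to general kernels.

The main construction is a periodic orbit in $\mathbb{R}^3$ for each $c\le2$ and $\eta_0>\eta^*$. It couples a fast oscillation in one coordinate to a slow rotation in the other two. Attracting cycles were used to refute convergence of the heavy-ball method by Lessard, Recht and Packard \cite{LRP}. Goujaud, Dieuleveut and Taylor \cite{GDT,GTD} made this approach systematic by prescribing a cycle and then applying convex interpolation \cite{THG}. Treating the kernel as part of the worst case follows Dragomir et al.\ \cite{DTAB}.

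Section \ref{sec2} collects the facts that we need about Bregman distances. Section \ref{sec3} proves convergence under \eqref{range}, and Section \ref{sec4} constructs the counterexamples outside this range.

\section{Preliminaries}\label{sec2}
Let $h:\Hs\to(-\infty,+\infty]$ be Legendre and $\alpha$-strongly convex, and put $U:=\inte\dom h$. For $x\in\dom h$ and $y\in U$, the Bregman distance satisfies
\[
B_h(x,y):=h(x)-h(y)-\ip{\nabla h(y)}{x-y}\ge\frac\alpha2\nm{x-y}^2 .
\]
The conjugate $h^*$ is finite everywhere, and $\nabla h:U\to\Hs$ is a homeomorphism with inverse $\nabla h^*$ \cite[Theorem 26.5]{Roc}.

\begin{proposition}\label{breg}
Let $w,x,y\in U$.
\begin{enumerate}[(i)]
\item $B_h(w,x)-B_h(w,y)-B_h(y,x)=\ip{\nabla h(x)-\nabla h(y)}{y-w}$.
\item $B_h(w,y)$ is a convex function of $\nabla h(y)$.
\item The sublevel sets of $B_h(w,\cdot)$ are compact subsets of $U$.
\end{enumerate}
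\end{proposition}
\begin{proof}
Part (i) follows by expansion. With $u=\nabla h(y)$ we have $B_h(w,y)=h(w)+h^*(u)-\ip uw$, which gives (ii). Since $w\in U$, this function of $u$ has compact sublevel sets \cite[Corollary 14.2.2]{Roc}. Their images under $\nabla h^*$ are the sets in (iii).
\end{proof}

\begin{proposition}[{\cite[Section 2]{TU}}]\label{prox}
Let $f$ be proper, convex and lower semicontinuous with $\dom f\cap U\ne\emptyset$, and let $y\in U$. Then $f+B_h(\cdot,y)$ has a unique minimizer $x$. It lies in $\dom f\cap U$ and satisfies $\nabla h(y)-\nabla h(x)\in\partial f(x)$.
\end{proposition}

\section{The Modified Bregman Golden Ratio Algorithm up to the Threshold}\label{sec3}
We work under the following assumptions.
\begin{enumerate}[{A}.1]
\item $g$ is proper, convex and lower semicontinuous.
\item $h$ is Legendre and $\alpha$-strongly convex.
\item $A$ is monotone and $L$-Lipschitz on $\dom g\cap U$.
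\item $\mathcal S:=S\cap U\ne\emptyset$.
\end{enumerate}

\begin{remark}
In \cite{KV,TU}, a solution is only required to lie in $\dom h$. This agrees with A.4 when $\dom h$ is open. We need an interior solution because we use the continuity of $\nabla h$ at cluster points, as the passage to the limit in those papers implicitly does. We make no convergence claim when all solutions in $\dom h$ lie on its boundary. See \cite{Ora} for this issue in a related method.
\end{remark}

The method of \cite{KV} is Algorithm \ref{alg2} with $c=\phi$, $\eta_0<\phi/2$ and $\gamma_k>0$.

\begin{algorithm}[H]
\caption{Modified B-GRAAL with averaging parameter $c$}\label{alg2}
\begin{algorithmic}
\Statex \textbf{Initialization}: Take $c>1$, $\lambda_0>0$, $0<\eta_1<\eta_0$, and $\gamma_k\ge0$ with $\sum_k\gamma_k<\infty$. Take $w_0=\bar w_0\in U$ and $w_1\in U$, and let $k=1$.
\Statex \textbf{Step 1}: If
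\begin{equation}\label{test}
\lambda_{k-1}\nm{A(w_k)-A(w_{k-1})}>\eta_0\alpha\nm{w_k-w_{k-1}},
\end{equation}
put $\lambda_k=\eta_1\alpha\nm{w_k-w_{k-1}}/\nm{A(w_k)-A(w_{k-1})}$. Otherwise put $\lambda_k=(1+\gamma_{k-1})\lambda_{k-1}$.
\Statex \textbf{Step 2}: Compute $\bar w_k$ and $w_{k+1}$ by \eqref{avg} and \eqref{step}. Increase $k$ by one and go to Step 1.
\end{algorithmic}
\end{algorithm}

By Proposition \ref{prox}, $w_k\in\dom g\cap U$ for $k\ge2$. The next lemma is from \cite{Hoai,KV}. We include the proof to show that it needs no bound on $\eta_0$.

\begin{lemma}\label{steps}
Under A.1--A.4, the step sizes of Algorithm \ref{alg2} converge to a finite positive limit, and for all large $k$,
\[
\lambda_k=(1+\gamma_{k-1})\lambda_{k-1},\qquad\lambda_{k-1}\nm{A(w_k)-A(w_{k-1})}\le\eta_0\alpha\nm{w_k-w_{k-1}} .
\]
\end{lemma}
\begin{proof}
If \eqref{test} holds at some $k\ge3$, then $\eta_1\alpha/L\le\lambda_k<(\eta_1/\eta_0)\lambda_{k-1}$. At the $m$th such index we get $\eta_1\alpha/L\le(\eta_1/\eta_0)^m\lambda_2\prod_j(1+\gamma_j)$. The product is finite, so \eqref{test} holds only finitely often. All claims follow.
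\end{proof}

The conclusions of Lemma \ref{steps} also hold for Algorithm \ref{alg1}, with $\gamma_k=0$ and $\eta_0:=\lambda L/\alpha$. We use nothing else about the step sizes, so the rest of this section covers both algorithms. Replacing $(h,\lambda_k)$ by $(h/\alpha,\lambda_k/\alpha)$, we assume that $\alpha=1$. Put
\begin{gather*}
u_k=\nabla h(w_k),\qquad v_k=\nabla h(\bar w_k),\qquad a_k=A(w_k),\\
d_k=v_{k-1}-u_k,\qquad e_k=\lambda_{k-1}(a_k-a_{k-1}),\qquad\Delta_k=w_{k+1}-w_k .
\end{gather*}
By \eqref{avg}, $v_k=u_k+d_k/c$, and hence
\begin{equation}\label{rec}
c(u_{k+1}-u_k)=d_k-c\,d_{k+1}.
\end{equation}
Proposition \ref{prox} applied to \eqref{step} gives
\begin{equation}\label{pi}
\ip{d_{k+1}}{w-w_{k+1}}\le\lambda_k\big(\ip{a_k}{w-w_{k+1}}+g(w)-g(w_{k+1})\big)\quad\forall w\in\Hs .
\end{equation}
For $w^*\in\mathcal S$ and $k\ge2$, define
\begin{align*}
\Psi_k&=\ip{a_k}{w_k-w^*}+g(w_k)-g(w^*),\\
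\varepsilon_k&=\ip{d_k+e_k}{w_k-w^*}-\lambda_{k-1}\Psi_k,\\
V_k&=c(c-1)B_h(w^*,w_k)+(c-1)\ip{d_k}{w_k-w^*}+\frac1{2\eta^*}\nm{e_k}^2 .
\end{align*}
By \eqref{vi} and monotonicity, and by \eqref{pi} at index $k-1$ with $w=w^*$, we have
\begin{equation}\label{nonneg}
\Psi_k\ge\ip{a_k-A(w^*)}{w_k-w^*}\ge0,\qquad\varepsilon_k\ge0 .
\end{equation}

\begin{remark}
The first two terms of $V_k$ add up to $c(c-1)\big(B_h(w^*,\bar w_k)-B_h(w_k,\bar w_k)\big)$. For $c=2$ and the Euclidean kernel, this combination appears in \cite{ABM,CLY}. The energy in \cite{KV,TU} gives the two distances different weights. Equal weights let us use both Bregman distances between consecutive iterates.
\end{remark}

The analysis rests on two lemmas. The first follows the argument for nonnegativity of the energy in \cite{TU}.

\begin{lemma}\label{lower}
Suppose that A.1--A.4 hold and $1<c\le2$. Then, for $k\ge2$,
\[
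V_k\ge\frac{c(c-1)}4B_h(w^*,w_k)+\frac1{6\eta^*}\nm{e_k}^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{nonneg} and Young's inequality,
\[
(c-1)\ip{d_k}{w_k-w^*}\ge-(c-1)\nm{e_k}\nm{w_k-w^*}\ge-\frac{\nm{e_k}^2}{3\eta^*}-\frac{3\eta^*(c-1)^2}4\nm{w_k-w^*}^2 .
\]
Now use $\eta^*(c-1)=\frac c2(3-c)(c-1)\le\frac c2$ and $\nm{w_k-w^*}^2\le2B_h(w^*,w_k)$.
\end{proof}

\begin{lemma}\label{descent}
Suppose that A.1--A.4 and \eqref{range} hold. Let $\mu=(c-1)^2$ and
\[
R_k=\frac1{2\eta^*}\nm{e_k+\eta^*\Delta_k}^2+\frac\mu2\lambda_k\Psi_k+\mu\varepsilon_{k+1}.
\]
Then there is $k'$ such that
\begin{equation}\label{sum}
V_m+\sum_{j=k}^{m-1}R_j\le2V_k\qquad\forall m\ge k\ge k'.
\end{equation}
\end{lemma}
\begin{proof}
Let $k$ be large, and let $E_k$ be the sum of the first two terms of $V_k$. Proposition \ref{breg}(i) and \eqref{rec} give
\[
c\big(B_h(w^*,w_{k+1})-B_h(w^*,w_k)\big)=cB_h(w_k,w_{k+1})+\ip{d_k-cd_{k+1}}{w_k-w^*},
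\]
and therefore
\[
E_{k+1}-E_k=c(c-1)\big(B_h(w_k,w_{k+1})+\ip{d_{k+1}}{\Delta_k}\big)-\mu\ip{d_{k+1}}{w_{k+1}-w^*}.
\]
From \eqref{rec} we also have
\begin{equation}\label{symm}
cB_h(w_k,w_{k+1})+cB_h(w_{k+1},w_k)=\ip{d_k-cd_{k+1}}{\Delta_k}.
\end{equation}
Adding the last two identities and using $c(2-c)=1-\mu$, we obtain
\begin{multline}\label{ident}
E_{k+1}-E_k+cB_h(w_{k+1},w_k)+c(2-c)B_h(w_k,w_{k+1})\\
=\ip{d_k}{\Delta_k}-(1-\mu)\ip{d_{k+1}}{\Delta_k}-\mu\ip{d_{k+1}}{w_{k+1}-w^*}.
\end{multline}

Put $T_k=\ip{a_k}{\Delta_k}+g(w_{k+1})-g(w_k)$. Inequality \eqref{pi}, at index $k-1$ with $w=w_{k+1}$ and at index $k$ with $w=w_k$, yields
\begin{equation}\label{two}
\ip{d_k}{\Delta_k}\le\lambda_{k-1}T_k-\ip{e_k}{\Delta_k},\qquad\ip{d_{k+1}}{\Delta_k}\ge\lambda_kT_k .
\end{equation}
The definitions give
\begin{equation}\label{three}
\lambda_k(T_k+\Psi_k)=\lambda_k\Psi_{k+1}-\ip{e_{k+1}}{w_{k+1}-w^*}=\ip{d_{k+1}}{w_{k+1}-w^*}-\varepsilon_{k+1}.
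\end{equation}
Since $0<\mu\le1$, the right-hand side of \eqref{ident} is thus at most
\[
-\ip{e_k}{\Delta_k}-\mu\lambda_k\Psi_k-\mu\varepsilon_{k+1}-(\lambda_k-\lambda_{k-1})T_k .
\]
By \eqref{three} and Lemma \ref{lower}, there is a constant $C$, depending only on $c$, such that
\[
-\lambda_kT_k\le\lambda_k\Psi_k+\nm{e_{k+1}}\nm{w_{k+1}-w^*}\le\lambda_k\Psi_k+CV_{k+1}.
\]
For large $k$ we have $0\le(\lambda_k-\lambda_{k-1})/\lambda_k\le\gamma_{k-1}\le\mu/2$. Hence
\[
-(\lambda_k-\lambda_{k-1})T_k\le\frac\mu2\lambda_k\Psi_k+C\gamma_{k-1}V_{k+1}.
\]

Lemma \ref{steps} gives $\nm{e_{k+1}}\le\eta^*\nm{\Delta_k}$. So the two Bregman terms on the left of \eqref{ident} add up to at least
\[
\frac{c+c(2-c)}2\nm{\Delta_k}^2=\eta^*\nm{\Delta_k}^2\ge\frac{\eta^*}2\nm{\Delta_k}^2+\frac1{2\eta^*}\nm{e_{k+1}}^2 .
\]
Combining these estimates and completing the square, we get
\[
(1-C\gamma_{k-1})V_{k+1}\le V_k-R_k .
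\]
Choose $k'$ so that this holds for $k\ge k'$ and $C\sum_{j\ge k'}\gamma_{j-1}\le1/2$. The products $\pi_k=\prod_{j=k'}^{k-1}(1-C\gamma_{j-1})$ lie in $[1/2,1]$, and $\pi_{k+1}V_{k+1}\le\pi_kV_k-\pi_kR_k$. Summation gives \eqref{sum}.
\end{proof}

The term $R_k$ does not control $\nm{\Delta_k}$ directly. The next proof recovers this control by averaging, which is why the endpoint $\eta_0=\eta^*$ is included.

\begin{theorem}\label{conv}
Suppose that A.1--A.4 and \eqref{range} hold. Then the sequences $(w_k)$ and $(\bar w_k)$ of Algorithm \ref{alg2} converge to the same point of $\mathcal S$. This is also true for Algorithm \ref{alg1}, with $\eta_0=\lambda L/\alpha$.
\end{theorem}
\begin{proof}
Fix $w^*\in\mathcal S$ and let $\lambda=\lim\lambda_k$. By Lemmas \ref{lower} and \ref{descent} and Proposition \ref{breg}(iii), $(w_k)$ stays in a compact subset of $U$. Moreover, $\Psi_k\to0$ and $e_k+\eta^*\Delta_k\to0$. In particular, $a_k$, $g(w_k)$ and $T_k$ are bounded for $k\ge2$. From \eqref{symm} and \eqref{two},
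\[
c\nm{\Delta_k}^2\le(\lambda_{k-1}-c\lambda_k)T_k-\ip{e_k}{\Delta_k}=-(c-1)\lambda T_k+\eta^*\nm{\Delta_k}^2+o(1).
\]
Since $\eta^*\Delta_k=-\lambda(a_k-a_{k-1})+o(1)$, we also have
\[
-\lambda\ip{a_k}{\Delta_k}=\frac{\lambda^2}{2\eta^*}\big(\nm{a_k}^2-\nm{a_{k-1}}^2\big)+\frac{\eta^*}2\nm{\Delta_k}^2+o(1).
\]
Let $W_k=\frac{\lambda^2}{2\eta^*}\nm{a_{k-1}}^2-\lambda g(w_k)$, which is bounded. As $c-\frac{c+1}2\eta^*=\frac{c(c-1)^2}4$, the last two displays give
\[
\frac{c(c-1)}4\nm{\Delta_k}^2\le W_{k+1}-W_k+o(1).
\]
Hence the Ces\`aro means of $\nm{\Delta_k}^2$ tend to $0$, and so do those of $\nm{e_k}^2$. The same holds for $\nm{u_{k+1}-u_k}$, because $\nabla h$ is bounded and uniformly continuous on compact subsets of $U$. It then holds for $\nm{d_k}$, because $\nm{d_{k+1}}\le\nm{d_k}/c+\nm{u_{k+1}-u_k}$ by \eqref{rec}.

We can therefore choose a subsequence along which $d_k\to0$, $e_k\to0$ and $w_k\to\tilde w\in U$. Lower semicontinuity gives $\tilde w\in\dom g$. By \eqref{pi},
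\[
\frac{d_k+e_k}{\lambda_{k-1}}-A(w_k)\in\partial g(w_k).
\]
The graph of $\partial g$ is closed, so $\tilde w\in\mathcal S$.

Now take $w^*=\tilde w$. Then $V_k\to0$ along the subsequence, and \eqref{sum} shows that $V_k\to0$ along the whole sequence. By Lemma \ref{lower}, $B_h(w^*,w_k)\to0$. Finally, \eqref{avg} and Proposition \ref{breg}(ii) give
\begin{equation}\label{bar}
B_h(w^*,\bar w_k)\le\frac{c-1}cB_h(w^*,w_k)+\frac1cB_h(w^*,\bar w_{k-1}),
\end{equation}
so $B_h(w^*,\bar w_k)\to0$. Strong convexity completes the proof.
\end{proof}

\subsection{Linear Convergence up to the Threshold}
As in \cite{KV}, suppose that $A$ is strongly monotone relative to $h$, that is, for some $\sigma>0$,
\begin{equation}\label{rsm}
\ip{A(z)-A(w)}{z-w}\ge\sigma B_h(z,w)\quad\forall z,w\in\dom g\cap U .
\end{equation}
The proof of the linear rate in \cite{KV} multiplies the step size updates by $\sqrt{1-\sigma}$. The next result applies to the unchanged rule.

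\begin{theorem}\label{linear}
Suppose that A.1--A.4, \eqref{range} and \eqref{rsm} hold. Then both sequences in Theorem \ref{conv} converge R-linearly.
\end{theorem}
\begin{proof}
By \eqref{nonneg} and \eqref{rsm}, $\Psi_k\ge\sigma B_h(w^*,w_k)\ge\frac\sigma2\nm{w_k-w^*}^2$. For large $k$,
\begin{gather*}
\nm{e_{k+1}}\le\eta^*\big(\nm{w_k-w^*}+\nm{w_{k+1}-w^*}\big),\\
\ip{d_{k+1}}{w_{k+1}-w^*}\le\varepsilon_{k+1}+\lambda_k\Psi_{k+1}+\nm{e_{k+1}}\nm{w_{k+1}-w^*}.
\end{gather*}
Since $\lambda_k$ has a positive limit, there is $C_1>0$ with $V_{k+1}\le C_1(R_k+R_{k+1})$ for all large $k$. By \eqref{sum}, the tails $\Sigma_k=\sum_{j\ge k}V_j$ are finite and satisfy
\[
\Sigma_{k+1}\le2C_1\sum_{j\ge k}R_j\le4C_1V_k=4C_1(\Sigma_k-\Sigma_{k+1}).
\]
Thus $\Sigma_k$, and with it $V_k$, tends to $0$ geometrically. The claim follows from Lemma \ref{lower} and \eqref{bar}.
\end{proof}

\section{Counterexamples beyond the Threshold}\label{sec4}
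In the examples of this section, $g=0$ and $\alpha=1$. We fix $c>1$ and write $\beta=1/c$. For $\eta>0$, we call $(A,h)$ a \emph{cycling pair for $\eta$} if the following hold.
\begin{enumerate}[(i)]
\item $A:\Hs\to\Hs$ is $C^\infty$, strongly monotone and $\eta$-Lipschitz.
\item $h:\Hs\to\mathbb R$ is $C^\infty$, and $I\preceq\nabla^2h\preceq\kappa I$ for some finite $\kappa$.
\item There is a nonconstant periodic sequence $(z_k)$ with the following property. For every positive sequence $\lambda_k\to1$, the iteration \eqref{avg}--\eqref{step} satisfies $w_k-z_k\to0$ for a nonempty open set of initial points $(\bar w_0,w_1)$.
\end{enumerate}
Conditions (i) and (ii) imply A.1--A.4 and \eqref{rsm}. The next lemma reduces the construction of a cycling pair to finitely many inequalities. They are a strict form of the interpolation conditions for strongly convex functions \cite{THG}, with $\xi_k$ in the role of $\nabla h(z_k)$ and $H_k$ in that of $h^*(\xi_k)$.

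\begin{lemma}\label{realize}
Let $F:\Hs\to\Hs$ be $C^\infty$ and monotone, with Lipschitz constant less than $\eta$. Let $z_k,\xi_k\in\Hs$ and $H_k\in\mathbb R$ be $n$-periodic in $k\in\mathbb Z$, where $n\ge2$. Suppose that
\begin{equation}\label{xi}
\xi_{k+1}-\xi_k=-F(z_k)+\beta F(z_{k-1})\quad\forall k,
\end{equation}
and that
\begin{equation}\label{interp}
\Gamma_{jk}:=H_k-H_j-\ip{z_j}{\xi_k-\xi_j}>\frac12\nm{z_k-z_j}^2\quad\text{whenever }j\not\equiv k\pmod n .
\end{equation}
Then there is a cycling pair for $\eta$ on $\Hs$.
\end{lemma}
\begin{proof}
The points $z_1,\dots,z_n$ are distinct, since $\Gamma_{jk}+\Gamma_{kj}=\ip{z_k-z_j}{\xi_k-\xi_j}$.

\emph{Step 1: the operator.} Let $\bar z$ be the mean of $z_1,\dots,z_n$ and put $A(w)=F(w)+\sigma(w-\bar z)$. Keep $\xi_0$, and redefine the other $\xi_k$ by \eqref{xi} with $A$ in place of $F$. They remain periodic and change by $O(\sigma)$. Fix $\sigma>0$ so small that \eqref{interp} persists and $A$ is $\eta$-Lipschitz.

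\emph{Step 2: the kernel.} Let $K>1$ be a constant, to be chosen in terms of $\sigma,\eta,\beta$ only. Put
\[
Q_k(w)=\ip{\xi_k}w-H_k+\frac12\nm{w-z_k}^2,\qquad\chi(w)=\max_{\nm p\le\epsilon}\Big\{\ip pw-\frac{\nm p^2}{2(K-1)}\Big\}.
\]
Condition \eqref{interp} says that $Q_j(z_j)>Q_k(z_j)$ for $j\not\equiv k$. The function $\chi$ is convex and $\epsilon$-Lipschitz, and it equals $\frac{K-1}2\nm w^2$ near $0$. For small $\epsilon>0$, the function
\[
h_0(w)=\max_{1\le k\le n}\big\{Q_k(w)+\chi(w-z_k)\big\}
\]
therefore equals $\ip{\xi_k}w-H_k+\frac K2\nm{w-z_k}^2$ near each $z_k$. Also, $h_0-\frac12\nm\cdot^2$ is convex and Lipschitz. Let $h$ be the convolution of $h_0$ with an even $C^\infty$ probability density of sufficiently small support. Then $h$ satisfies (ii), and
\begin{equation}\label{local}
\nabla h(w)=\xi_k+K(w-z_k)\quad\text{near }z_k .
\end{equation}

\emph{Step 3: the cycle attracts.} With $u_k=\nabla h(w_k)$ and $v_k=\nabla h(\bar w_k)$, the iteration reads
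\begin{equation}\label{dual}
u_{k+1}=v_k-\lambda_kA(w_k),\qquad v_{k+1}=v_k-(1-\beta)\lambda_kA(w_k).
\end{equation}
For $\lambda_k\equiv1$, by \eqref{xi} and \eqref{local}, it has the periodic solution $w_k=z_k$, $u_k=\xi_k$, $v_k=\bar\xi_k:=\xi_k+\beta A(z_{k-1})$. For a general solution, put
\[
p_k=v_k-\bar\xi_k,\qquad p_k'=u_k-\xi_k-p_k,\qquad A_k(p)=A(z_k+p/K)-A(z_k).
\]
As long as $p_k$ and $p_k'$ are small, \eqref{local} gives $w_k=z_k+(p_k+p_k')/K$, and so
\begin{align*}
p_{k+1}&=p_k-(1-\beta)A_k(p_k+p_k')+O(|\lambda_k-1|),\\
p_{k+1}'&=-\beta A_k(p_k+p_k')+O(|\lambda_k-1|).
\end{align*}
The map $A_k$ vanishes at $0$, and it is $(\sigma/K)$-strongly monotone and $(\eta/K)$-Lipschitz. Let $\nu=(1-\beta)\sigma/(4\eta)\in(0,1)$. For large $K$,
\[
\nm{p-(1-\beta)A_k(p)}^2\le\Big(1-\frac{8\nu\eta}K+\frac{\eta^2}{K^2}\Big)\nm p^2\le\Big(1-\frac{2\nu\eta}K\Big)^2\nm p^2 .
\]
Hence, for large $K$, the quantity $N_k=\nm{p_k}+\nu\nm{p_k'}$ satisfies
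\begin{align*}
N_{k+1}&\le\Big(1-\frac{\nu\eta}K\Big)\nm{p_k}+\frac{2\eta}K\nm{p_k'}+O(|\lambda_k-1|)\\
&\le\Big(1-\frac{\nu\eta}K\Big)N_k+O(|\lambda_k-1|)
\end{align*}
whenever $N_k<r_0$, where $r_0>0$ is a fixed small radius. Since $\lambda_k\to1$, there is $k_0$ such that $N_{k_0}<r_0$ implies $N_k<r_0$ for all $k\ge k_0$, and then $N_k\to0$.

\emph{Step 4: initial points.} A strongly monotone Lipschitz operator is a bijection of $\Hs$. So $(u,v)\mapsto(A(\nabla h^*(u)),v)$ is a continuous bijection of $\Hs^2$. Each step of \eqref{dual} is this map followed by an invertible linear map. The map $(\bar w_0,w_1)\mapsto(u_1,v_1)$ is a continuous bijection as well. The initial points that lead to $N_{k_0}<r_0$ therefore form a nonempty open set.
\end{proof}

\subsection{Step Sizes above the Threshold}
The proof of Lemma \ref{descent} suggests what a critical orbit looks like. It should have $e_k\approx-\eta^*\Delta_k$ and $\Psi_k\approx0$, and the Bregman distances between consecutive iterates should be close to $\frac12\nm{\Delta_k}^2$. A coordinate that changes sign at every step has the first property. On its own, however, it has $\Psi_k>0$ and needs a kernel of curvature less than $1$.

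We add a slow planar rotation, which supplies the missing Bregman distance while adding almost nothing to $\nm{\Delta_k}$. The oscillation drives the rotation through a coupling that uses up the surplus in $\Psi_k$. To waste little, the amplitude of the oscillation should be close to one coordinate of the rotating point, and its square should be nearly proportional to the areal velocity. The Poisson kernel provides such a motion.

\begin{proposition}\label{cycle3}
Let $1<c\le2$ and $\eta>\eta^*$. Then there is a cycling pair for $\eta$ on $\mathbb R^3$.
\end{proposition}
\begin{proof}
We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, where $\ip x{x'}=\re(\bar xx')$ on $\mathbb C$, and verify the hypotheses of Lemma \ref{realize}.

\emph{Step 1: the curve.} We have $\eta^*=(3\beta-1)/(2\beta^2)$ and $\eta^*(1+\beta)/2=1-(c-1)^2/4<1$. So we can fix $\ell\in(\eta^*,\eta)$ with
\[
q:=\frac{\ell(1+\beta)}2<1 .
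\]
The threshold enters through the identity
\[
(1-\beta)^2\ell-2(3\beta-1)(1-q)=4\beta^2(\ell-\eta^*)>0 .
\]
It allows us to fix $r\in(0,1)$ so close to $1$ that $M:=2r^2/(1-r^2)$ satisfies
\begin{equation}\label{M}
(1-\beta)^2\ell M>2(3\beta-1)(1-q)(M+2).
\end{equation}
Define
\[
Z(t)=\frac{2re^{it}}{1-re^{it}}=2\sum_{m\ge1}r^me^{imt},\qquad P(t)=1+\re Z(t)=\frac{1-r^2}{|1-re^{it}|^2}>0 .
\]
Then $|Z|^2=2MP$ and $Z'/Z=i(1+Z/2)$. Consequently,
\begin{equation}\label{omega}
(\arg Z)'=\frac{1+P}2,\qquad\omega:=\im(\bar ZZ')=M(P^2+P).
\end{equation}
The means of $Z$, $P$, $(\re Z)^2$ and $P^2+P$ over a period are $0$, $1$, $M$ and $M+2$, respectively. Put $s=4(1-q)/((1-\beta)M)$, so that
\begin{equation}\label{s}
s(1-\beta)\omega=4(1-q)(P^2+P).
\end{equation}

\emph{Step 2: the operator and the orbit.} Let $n$ be a large even integer and let $\vartheta\in[0,1]$. Put
\[
\delta=\frac{2\pi}n,\qquad\rho=\delta^{3/4},\qquad t_k=k\delta,\qquad Z_k=Z(t_k),\qquad y_k=(-1)^kP(t_k).
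\]
All constants in the $O(\cdot)$ terms below are independent of $n$, $\vartheta$ and the indices. Fix a $1$-Lipschitz $C^\infty$ function $\psi$ with $\psi(y)=|y|$ for $|y|\ge\min P$. Define
\[
z_k=\Big(\frac{Z_k}\rho,\;y_k\Big),\qquad F_0(x,y)=\Big(-\frac{is\rho^2}\delta x+\vartheta\ell\rho\big(\rho\re x+2-2\psi(y)\big),\;\ell y\Big).
\]
For two points $w=(x,y)$ and $w'=(x',y')$, let $X=\rho|\re(x-x')|$ and $Y=|y-y'|$. Then
\[
\ip{F_0(w)-F_0(w')}{w-w'}\ge\ell\big(\vartheta X^2-2\vartheta XY+Y^2\big)\ge\ell\vartheta(X-Y)^2\ge0 .
\]
So $F_0$ is monotone. Its Lipschitz constant is at most $\ell+O(\delta^{1/2})$, which is less than $\eta$ for large $n$.

Let $F=F_0-\frac1n\sum_{k=1}^nF_0(z_k)$. The Fourier series of $Z$ shows that the means of $Z_k$ and $y_k$ over a period are $O(r^{n/2})$. Since $\psi(y_k)=1+\re Z_k$, it follows that
\begin{equation}\label{Fz}
F(z_k)=\Big(\rho\Big[-\frac{is}\delta Z_k-\vartheta\ell\re Z_k+O(\delta)\Big],\;\ell y_k+O(\delta)\Big).
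\end{equation}
Define $\xi_k$ by \eqref{xi} with $\xi_0=0$. This sequence is $n$-periodic because $\sum_{k=1}^nF(z_k)=0$. Write
\[
\hat z_k=\frac{z_k+z_{k+1}}2,\qquad\hat Z_k=\frac{Z_k+Z_{k+1}}2 .
\]
Using \eqref{Fz} and $y_{k\pm1}=-y_k+O(\delta)$, we get
\begin{equation}\label{dxi}
\xi_{k+1}-\xi_k=\Big(\rho\Big[\frac{is(1-\beta)}\delta\hat Z_k+O(1)\Big],\;q(y_{k+1}-y_k)+O(\delta)\Big).
\end{equation}

\emph{Step 3: the choice of $\vartheta$.} Define $H_0=0$ and $H_{k+1}-H_k=\ip{\hat z_k}{\xi_{k+1}-\xi_k}$. This sequence is $n$-periodic if and only if $H_n=0$. By \eqref{xi} and a shift of the index,
\[
H_n=\sum_{k=1}^n\ip{F(z_k)}{\beta\hat z_{k+1}-\hat z_k}.
\]
Taylor expansion gives
\[
\beta\hat z_{k+1}-\hat z_k=\Big(\frac1\rho\Big[-(1-\beta)Z_k+\frac{3\beta-1}2\,\delta Z'(t_k)+O(\delta^2)\Big],\;O(\delta)\Big).
\]
We have $\ip{iZ}Z=0$ and $\ip{iZ}{Z'}=\omega$. By \eqref{Fz}, the $k$th term of $H_n$ is therefore
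\[
(1-\beta)\vartheta\ell(\re Z_k)^2-\frac{3\beta-1}2\,s\,\omega(t_k)+O(\delta).
\]
Taking Riemann sums and using \eqref{s}, we find
\[
\frac{1-\beta}nH_n=\vartheta(1-\beta)^2\ell M-2(3\beta-1)(1-q)(M+2)+O(\delta).
\]
For large $n$, this is negative at $\vartheta=0$, and by \eqref{M} it is positive at $\vartheta=1$. Since $H_n$ is continuous in $\vartheta$, we can choose $\vartheta=\vartheta(n)\in(0,1)$ with $H_n=0$ exactly.

\emph{Step 4: the inequalities \eqref{interp}.} By periodicity, it suffices to treat $k=j+m$ with $1\le|m|\le n/2$. Put $t=t_j$ and $\tau=m\delta\in[-\pi,\pi]$. With the convention $\sum_{l=j}^{k-1}=-\sum_{l=k}^{j-1}$ for $k<j$,
\[
\Gamma_{jk}=\sum_{l=j}^{k-1}\ip{\hat z_l-z_j}{\xi_{l+1}-\xi_l}.
\]
By \eqref{dxi}, the contribution of the real coordinate telescopes to $\frac q2(y_k-y_j)^2+O(\delta|m|)$.

For the complex coordinate, note that $\hat Z_l-Z_j=O(\delta|m|)$ and $\ip{\hat Z_l-Z_j}{i\hat Z_l}=\im(\bar Z_j\hat Z_l)$. Its contribution to the $l$th term is thus
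\[
\frac{s(1-\beta)}\delta\im(\bar Z_j\hat Z_l)+O(\delta|m|).
\]
Moreover, $\hat Z_l=\delta^{-1}\int_{t_l}^{t_{l+1}}Z+O(\delta^2)$. These contributions therefore sum to $s(1-\beta)m^2G(t,\tau)+O(\delta m^2)$, where
\[
G(t,\tau)=\frac1{\tau^2}\int_0^\tau\im\big(\overline{Z(t)}\,Z(t+t')\big)\,dt',\qquad G(t,0)=\frac{\omega(t)}2 .
\]
Finally, $\delta^2/\rho^2=\delta^{1/2}$ gives $\nm{z_k-z_j}^2=(y_k-y_j)^2+O(\delta^{1/2}m^2)$. Since $|y_k-y_j|\le P(t)+P(t+\tau)$, we arrive at
\begin{equation}\label{margin}
\frac{\Gamma_{jk}-\frac12\nm{z_k-z_j}^2}{m^2}\ge s(1-\beta)G(t,\tau)-\frac{(1-q)\big(P(t)+P(t+\tau)\big)^2}{2m^2}-O(\delta^{1/2}).
\end{equation}

The function $G$ is continuous, periodic in $t$ and independent of $n$. We claim that it is positive for $|\tau|\le\pi$. By \eqref{omega}, $\arg Z$ increases strictly, and by exactly $2\pi$ over a period. As $t'$ runs through $(0,2\pi)$, the integrand in $G$ is therefore first positive and then negative. Its integral over a period is $0$, since $Z$ has mean $0$. So the integral from $0$ to $\tau$ is $2\pi$-periodic in $\tau$ and positive for $0<\tau<2\pi$. Together with $\omega>0$, this proves the claim. By compactness, $G$ has a positive lower bound for $|\tau|\le\pi$.

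Consider the first two terms on the right of \eqref{margin}, with $m^2$ replaced by $1$, which can only decrease their sum. At $\tau=0$, by \eqref{s}, this sum equals
\[
2(1-q)\big(P(t)^2+P(t)\big)-2(1-q)P(t)^2=2(1-q)P(t)>0 .
\]
By uniform continuity, it has a positive lower bound for $|\tau|\le\tau_0$, where $\tau_0>0$ does not depend on $n$. For $\tau_0\le|\tau|\le\pi$ we have $1/m^2\le\delta^2/\tau_0^2$, so the second term in \eqref{margin} is $O(\delta^2)$ while the first has a positive lower bound. Hence \eqref{interp} holds for all large even $n$, and Lemma \ref{realize} applies.
\end{proof}

\subsection{Averaging Parameters above Two}
For $c>2$, a cycle on the roots of unity, of the kind used for the heavy-ball method in \cite{GTD}, defeats every step size.

\begin{proposition}\label{cycle2}
Let $c>2$ and $\eta>0$. Then there is a cycling pair for $\eta$ on $\mathbb R^2$.
\end{proposition}
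\begin{proof}
On $\mathbb C$, take $F(x)=-i\ell x$ with $0<\ell<\eta$. Let $\delta=2\pi/n$, $z_k=e^{ik\delta}$, $H_k=0$ and $\xi_k=bz_k$, where
\[
b=\frac{i\ell(1-\beta e^{-i\delta})}{e^{i\delta}-1}=\frac{\ell\,(e^{-i\delta/2}-\beta e^{-3i\delta/2})}{2\sin(\delta/2)} .
\]
Then \eqref{xi} holds. For $\tau=(k-j)\delta$ with $\delta\le|\tau|\le\pi$,
\[
\Gamma_{jk}-\frac12|z_k-z_j|^2=(1-\cos\tau)\big(\re b-1+\cot(\tau/2)\im b\big).
\]
So \eqref{interp} holds provided that $(\re b-1)\tan(\delta/2)>|\im b|$. As $n\to\infty$, the two sides tend to $\ell(1-\beta)/2$ and $\ell|3\beta-1|/2$. The first limit is larger because $0<\beta<1/2$. Lemma \ref{realize} applies for large $n$.
\end{proof}

\subsection{The Exact Parameter Range}
\begin{theorem}\label{main}
Fix $c>1$, $\lambda_0>0$, $0<\eta_1<\eta_0$ and a summable sequence $\gamma_k\ge0$. The following statements are equivalent.
\begin{enumerate}[(i)]
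\item $c\le2$ and $\eta_0\le c(3-c)/2$.
\item For every finite-dimensional $\Hs$, every $(A,g,h)$ satisfying A.1--A.4 and all initial points, the sequence $(w_k)$ of Algorithm \ref{alg2} converges to a solution of \eqref{vi}.
\item For every such problem that also satisfies \eqref{rsm} and all initial points, $(w_k)$ converges R-linearly to a solution.
\end{enumerate}
If (i) fails, there is a problem in dimension at most three, with $g=0$, with $A$ and $h$ of class $C^\infty$, and satisfying A.1--A.4 and \eqref{rsm}, on which $(w_k)$ approaches a nonconstant periodic orbit from a nonempty open set of initial points.

The same statements hold for Algorithm \ref{alg1} with step size $\lambda=\eta_0\alpha/L$. For $c=\phi$, condition (i) reads $\eta_0\le\sqrt5/2$.
\end{theorem}
\begin{proof}
Theorems \ref{conv} and \ref{linear} show that (i) implies (ii) and (iii). Suppose that (i) fails. By Proposition \ref{cycle3} or \ref{cycle2}, there is a cycling pair $(A,h)$ for $\eta_0$. For Algorithm \ref{alg1}, this is the required example, with $\alpha=1$, $L=\eta_0$ and $\lambda=1$.

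For Algorithm \ref{alg2}, let $\Lambda=\lambda_0\prod_{k\ge0}(1+\gamma_k)$ and use the cost operator $A/\Lambda$, which is $(\eta_0/\Lambda)$-Lipschitz. Inequality \eqref{test} cannot hold while $\lambda_{k-1}\le\Lambda$. By induction, $\lambda_k=\lambda_0\prod_{j<k}(1+\gamma_j)$ for all $k$, whatever the initial points are. The iterates are thus those of \eqref{avg}--\eqref{step} for the operator $A$ and the step sizes $\lambda_k/\Lambda\to1$. They approach the cycle from a nonempty open set of initial points, so (ii) and (iii) fail.

Finally, $\phi(3-\phi)=2\phi-1=\sqrt5$.
\end{proof}

\section{Conclusion}
For monotone Lipschitz problems with a solution in the interior of the kernel's domain, the constant $\phi/2$ in B-GRAAL and in its modification can be replaced by $\sqrt5/2$. No larger constant works for all strongly convex kernels, even on smooth, strongly monotone problems in $\mathbb R^3$. No choice of $\lambda_0$, $\eta_1$ or the summable sequence $(\gamma_k)$ changes this. Varying the averaging parameter gains little, since the threshold $c(3-c)/2$ has its maximum $9/8$ at $c=3/2$.

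The kernels in our counterexamples depend on the parameters. The exact threshold for a prescribed kernel, such as the entropy, is not determined here, and neither is the convergence of the iterates to boundary solutions.

\end{document}
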